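# A short proof of the convergence rates for functional kernel classification with MNAR class variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the kernel classifiers of Mojirsheibani (2025) for functional covariates whose class labels may be missing not at random (MNAR). Their almost complete rates of convergence were derived from a uniform convergence theorem for kernel regression. We obtain them from Hoeffding's inequality at a single point, followed by Jensen's inequality, with no covering of the covariate space. The proof is self-contained, treats fixed and estimated bandwidths together, and yields sharper finite-sample bounds. We also show that a summability condition used in the original proof cannot be replaced by the weaker one printed among its assumptions.

## 1 Introduction

Let $(X,Y)$ be a random pair, where $X$ is a random curve with law $\mu$ in $\mathbb X=L^2([a,b])$ and $Y\in\{0,1\}$ is its class. A classifier $T:\mathbb X\to\{0,1\}$ has error $L(T)=P\{T(X)\ne Y\}$. Put $R(x)=E[Y\mid X=x]$. The smallest error $L^*$ is attained by $T^*=\mathbf 1\{R>1/2\}$, and conditioning on $X$ gives

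$$L(T)-L^*=\int|2R-1|\,\mathbf 1\{T\neq T^*\}\,d\mu;\tag{1}$$

see Devroye et al (1996; Ch. 2).

Now let $\Delta$ be the indicator that $Y$ is observed, and assume that

$$P\{\Delta=1\mid X=x,Y=y\}=\frac1{1+e^{g(x)}\varphi^*(y)},\tag{2}$$

where $g$ is arbitrary and $\varphi^*>0$ is an unknown member of a known class $\mathcal F$. Models of this type go back to Kim and Yu (2011). For Euclidean covariates, Mojirsheibani et al (2022) fit one kernel estimate for each member of a cover of $\mathcal F$ and choose among them on held-out data.

Mojirsheibani (2025), cited below as M25, treats functional covariates, using a small follow-up sample of non-respondents. That paper contains the only proof of its rates known to us. The main step there is the uniform convergence of four kernel estimates, over the support of $X$ and over the cover. It involves a net of the support, oscillation bounds on the cells of the net, an expected maximum over the net, and a uniform bound on the random denominator taken from Ferraty et al (2010).

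These steps can all be dropped. Because $Y$ is binary, only two functions need to be estimated, and their estimates do not involve the cover. Because (1) is an integral, a bound on the exponential moment of the error at each fixed $x$ passes to the excess error by convexity. Finally, conditioning on the covariates puts the random denominator in an exponent, where it can be averaged directly.

The individual tools are classical. Pointwise bounds are integrated to control expected risks by Audibert and Tsybakov (2007) and, for functional data, by Meister (2016). Gadat et al (2014) are among those who apply Hoeffding's inequality conditionally on the design. For the held-out data we use symmetrization in the convex form of van der Vaart and Wellner (1996; Lemma 2.3.1), and we exploit the variance of inverse probability weights as Clémençon et al (2016) do. Counting sign changes in the bandwidth comes from Devroye et al (1996; Ch. 25). The classifiers, the representation of $R$, and the split of the error into two terms are those of M25.

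This paper makes two contributions. (a) It gives a short proof of Theorem 1 of M25, and the same lemmas prove its Theorems 2–4. The only concentration result quoted is Hoeffding's inequality. (b) For a fixed bandwidth, and for the Epanechnikov kernel with an estimated bandwidth, it gives a bound with no entropy term and a better dependence on the follow-up probability.

Section 2 deals with a fixed bandwidth and Section 3 with an estimated one. Theorems are numbered as in M25. Section 4 discusses the summability conditions, and Section 5 contains the proofs.

## 2 Main results

### 2.1 The classifier

The data are $n$ iid copies $(X_i,Y_i,\Delta_i)$ of $(X,Y,\Delta)$. They are split at random into a training sample of size $m$ and a validation sample of size $\ell=n-m$, with $m,\ell\to\infty$. We index the training sample by $i\le m$.

Let $d$ be the $L^2$ distance, $\mathcal K$ a kernel and $h=h_n>0$ a bandwidth. Write $K_i=\mathcal K(d(x,X_i)/h)$ and, for $y=0,1$,

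$$k(x)=\sum_{i\le m}K_i,\qquad k_y(x)=\sum_{i\le m}K_i\Delta_i\mathbf 1\{Y_i=y\},\qquad \widehat a_y(x)=\frac{k_y(x)}{k(x)}.$$

Throughout, $0/0=0$. The pair $\widehat a=(\widehat a_0,\widehat a_1)$ estimates $a=(a_0,a_1)$, where $a_y(x)=P\{\Delta=1,Y=y\mid X=x\}$. Define

$$G(a,\varphi)=a_1+(1-a_0-a_1)\,\frac{\varphi(1)a_1}{\varphi(0)a_0+\varphi(1)a_1},\qquad T_{\varphi,h}(x)=\mathbf 1\{G(\widehat a(x),\varphi)>1/2\}.\tag{3}$$

Since $Y$ is binary, $G(\widehat a(x),\varphi)$ is exactly the estimate $\widehat{\mathcal R}_m(x;\varphi,h)$ in equation (10) of M25.

A missing validation label is recovered when $\delta_i=1$, where the $\delta_i$ are iid Bernoulli$(p_n)$ and independent of the data. The validation error is

$$\widehat L(T)=\frac1\ell\sum_{i>m}W_i\,\mathbf 1\{T(X_i)\ne Y_i\},\qquad W_i=\Delta_i+\frac{(1-\Delta_i)\delta_i}{p_n}.$$

Let $\varepsilon_n\downarrow0$, and let $\mathcal F_n\subset\mathcal F$ be any finite $\varepsilon_n$-cover of $\mathcal F$ in the supremum norm. The classifier of M25 is $T_{\widehat\varphi,h}$, where $\widehat\varphi$ minimizes $\widehat L(T_{\varphi,h})$ over $\mathcal F_n$. The error $L$ of a data-dependent rule is computed with the data and the $\delta_i$ held fixed.

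### 2.2 How fast does its error approach $L^*$?

We need only the following parts of the assumptions of M25. We keep their labels and call them the *basic assumptions*. All constants are positive, and $B(x,r)$ denotes an open ball.

**(A0)** There is a set $S\subset\mathbb X$ with $\mu(S)=1$.

**(A1)** For some function $\phi$, one has $0<c_1\phi(r)\le\mu(B(x,r))\le c_2\phi(r)$ for all $x\in S$ and $r>0$.

**(A2)** For $j=1,2$, the function $\psi_j(x)=E[\Delta Y^{2-j}\varphi^*(Y)\mid X=x]$ is Hölder of order $\beta_j$ on $S$. We put $\alpha=\beta_1\wedge\beta_2$.

**(A3)** The kernel is bounded, continuous and positive on $[0,1)$, and zero elsewhere.

**(A4)** One has $\int_0^r\phi(t)\,dt\ge c_3\,r\phi(r)$ for $0<r<h_0$.

**(A7)** One has $\psi_2\ge\varrho_0$ on $S$.

**(A8)** $\mathcal F$ is a totally bounded class of functions $[0,1]\to(0,B]$ that contains $\varphi^*$.

Write $Z_n=\mathcal O_{a.co.}(u_n)$ if $\sum_nP\{|Z_n|>Cu_n\}<\infty$ for some $C$. Let $A_n$ be the covering number of $S$ at radius $\tau_m=(\log m)/m$, and let $N_n$ be the covering number of $\mathcal F$ at radius $\varepsilon_n$. The proofs in M25 use its entropy assumption (A5)(ii) in the following form: for some $b>0$,

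$$\text{(S1)}\quad\sum_nA_n^{-b}<\infty,\qquad\qquad\text{(S2)}\quad\sum_nN_n^{-b}<\infty.$$

The first series, indexed by $m$, appears in the proof of its Lemma 3. The second appears in the proof of its Theorem 1. Section 4 compares them with the printed wording of (A5)(ii).

**Theorem 1.** *Under the basic assumptions there is a constant $C$ such that, for every $n\geq 2$, with probability at least $1-7n^{-2}$,*

$$L(T_{\widehat\varphi,h})-L^*\le C\left(h^\alpha+\varepsilon_n+\sqrt{\frac{\log n}{m\phi(h)}}+\sqrt{\frac{\log n}{\ell p_n}}\right).\tag{4}$$

*If (S1) and (S2) also hold, then*

$$L(T_{\widehat\varphi,h})-L^*=\mathcal O(h^\alpha)+\mathcal O(\varepsilon_n)+\mathcal O_{a.co.}\left(\sqrt{\frac{\log A_n}{m\phi(h)}}\right)+\mathcal O_{a.co.}\left(\sqrt{\frac{\log N_n}{\ell p_n^2}}\right).\tag{5}$$

The rate (5) is the conclusion of Theorem 1 of M25. The bound (4) needs no entropy condition and has $p_n$ in place of $p_n^2$.

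## 3 Bandwidth estimation with missing labels

### 3.1 General kernels

Let $H\subset(0,\infty)$, and let $(\widehat\varphi,\widehat h)$ minimize $\widehat L$ over the class

$$\mathcal G=\{T_{\varphi,h'}:\varphi\in\mathcal F_n,\ h'\in H\}.$$

Section 2 is the case $H=\{h\}$. In the bounds below, $h=h_n$ is any deterministic sequence in $H$. As usual, minimizers and suprema over $H$ are taken to be measurable.

The excess error is the sum of a training term $U$ and a validation term $V$:

$$L(T_{\widehat\varphi,\widehat h})-L^*=U+V,\qquad U=\inf_{\mathcal G}L-L^*,\qquad V=L(T_{\widehat\varphi,\widehat h})-\inf_{\mathcal G}L.\tag{6}$$

For a class $\mathcal C$ of classifiers, let $\Pi(\mathcal C)$ be its $\ell$th shatter coefficient, that is, the largest number of labelings it induces on $\ell$ points. Put

$$\Gamma_n=|\mathcal F_n|\cdot\max_{\varphi\in\mathcal F_n}E\,\Pi\big(\{T_{\varphi,h'}:h'\in H\}\big).$$

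**Theorem 2.** *If $H$ is finite, then for every distribution of the data and every $t>0$,*

$$P\{V>t\}\le2\,|H|\,|\mathcal F_n|\,e^{-\ell p_nt^2/64}.$$

**Theorem 3.** *Suppose that the basic assumptions and (S1) hold, and that $\sum_n\Gamma_n^{-b}<\infty$ for some $b>0$. Then (5) holds for $T_{\widehat\varphi,\widehat h}$ with its last term replaced by $\mathcal O_{a.co.}\big(\sqrt{\log\Gamma_n/(\ell p_n)}\big)$.*

The corresponding statements in M25 have $p_n^2$ in place of $p_n$. They also write $N_n$ for $|\mathcal F_n|$, since the union bounds there take the cover to be minimal. Theorems 1 and 4 hold for covers of any size.

### 3.2 Special case: the Epanechnikov kernel

**Theorem 4.** *Let $\mathcal K(t)=c(1-t^2)_+$ and let the basic assumptions hold. Then (4) holds for $T_{\widehat\varphi,\widehat h}$. Under (S1), so does (5), with its last term replaced by*

$$\mathcal O_{a.co.}\left(\sqrt{\frac{\log[N_n\vee(m^2\ell)]}{\ell p_n^2}}\right).$$

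## 4 The summability conditions

As printed, (A5)(ii) of M25 asks only that $\sum_m(A_n\vee N_n)^{-b}$ be finite. This section shows that nothing valid is lost by stating the theorems with (S1) and (S2). It is not used in their proofs.

Condition (S1) serves only to control $U$. The remaining clause of (A4) in M25 does this job as well.

**Proposition 1.** *Suppose that the basic assumptions hold and that $\phi$ has a derivative bounded above near $0$. For every $\nu>0$ there is a constant $C$ such that, for large $m$,*

$$P\left\{U>C\left(h^\alpha+\varepsilon_n+\sqrt{\frac{\log A_n}{m\phi(h)}}\right)\right\}\le5m^{-\nu}.$$

Under the printed assumptions, (S1) can therefore be deleted from all our theorems if the training term is summed over $m$, as it is in M25. The same is true for sums over $n$ whenever $\log n=\mathcal O(\log m)$.

Condition (S2) is used only in Theorem 1, and only to ensure that $p_n\log n=\mathcal O(\log N_n)$. For the choice $p_n=(n^{0.35}\log n)^{-1}$ made in M25, this holds as soon as $N_n\ge2$. Some such condition is needed, because (5) can fail under the printed assumptions alone.

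**Example.** Let $X\in L^2([0,1])$ be a constant function whose value is uniform on $[0,1]$. Let $X,Y,\Delta$ be independent, with $P\{Y=1\}=2/3$ and $P\{\Delta=1\}=1/2$. Then (2) holds with $g=0$ and $\varphi^*=1$. Take $\mathcal F=\{\varphi^*,\varphi^\circ\}$ with $\varphi^\circ(y)=10^{-y}$, and

$$\mathcal K(t)=(1-t)_+,\quad h=m^{-3/4},\quad\varepsilon_n=1/n,\quad\ell=\lceil\log\log n\rceil,\quad p_n=\ell^{-1/4}.$$

Here $\phi(r)=r\wedge1$ and $A_n\asymp m/\log m$. For large $n$, $\mathcal F_n=\mathcal F$ and $N_n=2$. All printed hypotheses of Theorem 1 of M25 hold. In particular, $m\phi(h)=m^{1/4}$, $mh\sqrt{\phi(h)}\to0$ and $\ell p_n^2\to\infty$, and every rate in (5) tends to zero.

We have $a=(1/6,1/3)$, so $G(a,\varphi^*)=2/3$ and $G(a,\varphi^\circ)=5/12$. Call $x$ *good* if $T_{\varphi^*,h}(x)=1$ and $T_{\varphi^\circ,h}(x)=0$. By the continuity of $G$ at $a$ and by (9) below, each $x\in S$ fails to be good with probability at most $4\exp(-cm^{1/4})$ for large $m$. Hence, with probability tending to one, the good set has measure at least $3/4$ and contains all the validation covariates.

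Independently of this, all validation pairs $(\Delta_i,Y_i)$ equal $(1,0)$ with probability $6^{-\ell}$. When both events occur, $\widehat\varphi=\varphi^\circ$, and the excess error is at least $1/4$ by (1). Since $\sum_n6^{-\ell}=\infty$, (5) fails.

## 5 Proofs of the main results

The proofs rest on four lemmas. The first two bound $U$ and the last two bound $V$. Put

$$D(x)=\max_{y=0,1}|\widehat a_y(x)-a_y(x)|\in[0,1].$$

**Lemma 1.** *Under the basic assumptions, for every $\varphi\in\mathcal F$,*

$$L(T_{\varphi,h})-L^*\le2\Big(1+\frac B{\varrho_0}\Big)\int D\,d\mu+\frac2{\varrho_0}\|\varphi-\varphi^*\|_\infty.$$

PROOF OF LEMMA 1. Fix $x\in S$ and put

$$u_y=\varphi^*(y)a_y,\qquad v_y=\varphi(y)\widehat a_y,\qquad q=\frac{u_1}{u_0+u_1},\qquad\widehat q=\frac{v_1}{v_0+v_1}.$$

By (2), $P\{\Delta=0,Y=y\mid X=x\}=e^{g(x)}u_y$. These two probabilities add up to $1-a_0-a_1$, so $R=a_1+(1-a_0-a_1)q$.

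We have $\widehat q\,v_0=(1-\widehat q)v_1$, also when $v_0=v_1=0$. Therefore

$$(u_0+u_1)(\widehat q-q)=\widehat q\,(u_0-v_0)-(1-\widehat q)(u_1-v_1).$$

Since $u_0+u_1=\psi_2\ge\varrho_0$, this gives $|\widehat q-q|\le(BD+\|\varphi-\varphi^*\|_\infty)/\varrho_0$. Next,

$$G(\widehat a,\varphi)-R=(1-\widehat q)(\widehat a_1-a_1)-\widehat q\,(\widehat a_0-a_0)+(1-a_0-a_1)(\widehat q-q),$$

so $|G(\widehat a,\varphi)-R|\le D+|\widehat q-q|$. Wherever $T_{\varphi,h}\ne T^*$, one has $|2R-1|\le2|G(\widehat a,\varphi)-R|$. The lemma now follows from (1). $\Box$

The next lemma takes the place of uniform convergence.

**Lemma 2.** *Under the basic assumptions there is a constant $C$ such that, for all $m\ge1$, $h>0$ and $s\ge0$,*

$$P\left\{\int D\,d\mu>C\left(h^\alpha+\sqrt{\frac s{m\phi(h)}}\right)\right\}\le5e^{-s}.$$

PROOF OF LEMMA 2. Since $D\le1$, we may assume $h<h_0\wedge1$. Rescaling the kernel does not change $\widehat a$, so we may also assume $\mathcal K\le1$. Fix $x\in S$.

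*(i) Kernel mass.* Let $F(r)=\mu(B(x,r))$ and $\theta=c_1c_3/(2c_2)$, decreasing $c_3$ if necessary so that $\theta<1$. By (A1), (A4) and the monotonicity of $F$,

$$2\theta F(h)\le\frac1h\int_0^hF(r)\,dr\le F((1-\theta)h)+\theta F(h).$$

Thus $F((1-\theta)h)\ge\theta c_1\phi(h)$. The kernel has a positive minimum on $[0,1-\theta]$, so

$$EK_1\ge c_4\phi(h)\tag{7}$$

for a constant $c_4>0$ that does not depend on $x$ or $h$. Put $\kappa=c_4m\phi(h)/4$.

*(ii) The error at one point.* We have $a_1=\psi_1/\varphi^*(1)$ and $a_0=(\psi_2-\psi_1)/\varphi^*(0)$. By (A2), there is a constant $c_5$ such that, almost surely, $|a_y(X_i)-a_y(x)|\le c_5h^\alpha$ whenever $K_i>0$. Put $\Lambda(x)=(D(x)-c_5h^\alpha)_+$.

The inequality of Hoeffding (1963) states that, for independent $Z_i\in[0,1]$ and constants $w_i$,

$$P\Big\{\Big|\sum w_i(Z_i-EZ_i)\Big|>u\Big\}\le2\exp\Big(-2u^2\Big/\sum w_i^2\Big).$$

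Apply it conditionally on $X_1,\dots,X_m$, with $Z_i=\Delta_i\mathbf 1\{Y_i=y\}$ and $w_i=K_i/k(x)$. If $k(x)>0$, then $\sum w_i=1$ and $\sum w_i^2\le1/k(x)$. Adding the bounds for $y=0,1$ gives

$$P\{\Lambda(x)>u\mid X_1,\dots,X_m\}\le4e^{-2u^2k(x)}.\tag{8}$$

If $k(x)=0$, then (8) is trivially true. Now take expectations, using independence, the inequality $e^{-2z}\le1-z/2$ on $[0,1]$, and (7). For $0<u\le1$,

$$P\{\Lambda(x)>u\}\le4\big(Ee^{-2u^2K_1}\big)^m\le4\big(1-\tfrac12u^2EK_1\big)^m\le4e^{-2\kappa u^2}.\tag{9}$$

For $u>1$ the probability is zero.

*(iii) Integration.* By (9), for every $x\in S$,

$$Ee^{\kappa\Lambda(x)^2}=1+\int_1^\infty P\{e^{\kappa\Lambda(x)^2}>z\}\,dz\le1+\int_1^\infty4z^{-2}\,dz=5.$$

Jensen's inequality and Fubini's theorem then give

$$E\exp\Big\{\kappa\Big(\int\Lambda\,d\mu\Big)^2\Big\}\le\int Ee^{\kappa\Lambda(x)^2}\,\mu(dx)\le5.$$

By Markov's inequality, $P\{\int\Lambda\,d\mu>\sqrt{s/\kappa}\}\le5e^{-s}$. Since $D\le c_5h^\alpha+\Lambda$, the lemma follows. $\Box$

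**Lemma 3.** *For every distribution of the data and every $t>0$,*

$$P\{V>t\}\le2\,E[\Pi(\mathcal G)]\,e^{-\ell p_nt^2/64}.$$

PROOF OF LEMMA 3. Since $V\le1$, assume $t\le1$. Condition on the training sample, which fixes $\mathcal G$. Given $(X_i,Y_i,\Delta_i)$, the weight $W_i$ has mean one, so $f_i(T)=W_i\mathbf 1\{T(X_i)\ne Y_i\}$ has mean $L(T)$. Also $0\le W_i\le1/p_n$, and hence $EW_i^2\le1/p_n$.

The selected rule minimizes $\widehat L$, so $V\le2Z$ with $Z=\sup_{\mathcal G}|\widehat L-L|$. Let $f_i'$ be independent copies of the $f_i$, let $\sigma_i$ be independent uniform signs, and put $\lambda=p_nt/16$. Then

$$Ee^{\lambda\ell Z}\le E\exp\Big\{\lambda\sup_{\mathcal G}\Big|\sum_{i>m}\sigma_i(f_i-f_i')\Big|\Big\}\le E\exp\Big\{2\lambda\sup_{\mathcal G}\Big|\sum_{i>m}\sigma_if_i\Big|\Big\}.$$

The first step uses Jensen's inequality and the symmetry of $f_i-f_i'$. The second uses $e^{u+v}\le(e^{2u}+e^{2v})/2$.

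Given the validation sample and its weights, the vector $(f_i(T))_{i>m}$ takes at most $\Pi(\mathcal G)$ values. Bound the largest exponential by the sum over these values, use $e^{|u|}\le e^u+e^{-u}$, and average over the signs. Since $\cosh u\le1+u^2$ for $|u|\le1$,

$$Ee^{\lambda\ell Z}\le2\Pi(\mathcal G)\prod_{i>m}E\cosh(2\lambda W_i)\le2\Pi(\mathcal G)\,e^{4\lambda^2\ell/p_n}.$$

Markov's inequality gives $P\{Z>t/2\}\le2\Pi(\mathcal G)e^{-\ell p_nt^2/64}$. Finally, average over the training sample. $\Box$

**Lemma 4.** *(i) If $H=\{h\}$, then $\Pi(\mathcal G)\le\ell+1$. (ii) For the Epanechnikov kernel and any $H$, $\Pi(\mathcal G)\le68m\ell^4$.*

PROOF OF LEMMA 4. Let $r=\varphi(1)/\varphi(0)$. Clearing denominators in (3) gives

$$T_{\varphi,h}=\mathbf 1\{r\xi+\zeta>0\},\qquad\xi=k_1(k-2k_0),\qquad\zeta=k_0(2k_1-k).$$

This also holds when $k_0=k_1=0$, where both sides vanish. For fixed $h$, the label of each point changes at most once as $r$ increases. This proves (i).

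For (ii), fix $x_1,\dots,x_\ell$ and write $\xi_j,\zeta_j$ for the values at $x_j$. For each $h$, the set of labelings obtained as $r$ ranges over $(0,\infty)$ is determined by the signs of

$$\xi_j,\qquad\zeta_j,\qquad\xi_j\zeta_{j'}-\xi_{j'}\zeta_j\quad(j<j').\tag{10}$$

Indeed, these signs determine the constant labels, the order of the positive roots $-\zeta_j/\xi_j$, and the direction of each change.

The distances $d(x_j,X_i)$ cut the $h$-axis into at most $m\ell+1$ intervals. On each interval, the at most $2\ell^2$ functions in (10) are polynomials of degree at most 4 in $h^{-2}$. Those that are not identically zero have at most $8\ell^2$ roots in total, so at most $16\ell^2+1$ sign vectors occur. Hence

$$\Pi(\mathcal G)\le(m\ell+1)(16\ell^2+1)(\ell+1)\le68m\ell^4.\qquad\Box$$

PROOF OF THEOREM 1. The cover contains some $\varphi$ with $\|\varphi-\varphi^*\|_\infty\le\varepsilon_n$. For any $H$ that contains $h$, we have $U\le L(T_{\varphi,h})-L^*$. Lemmas 1 and 2 therefore give

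$$P\left\{U>C\left(h^\alpha+\varepsilon_n+\sqrt{\frac s{m\phi(h)}}\right)\right\}\le5e^{-s},\qquad s\ge0.\tag{11}$$

For $H=\{h\}$, Lemmas 3 and 4(i), with $\ell+1\le n$, give

$$P\left\{V>8\sqrt{\frac{3\log n}{\ell p_n}}\right\}\le\frac2{n^2}.\tag{12}$$

Taking $s=2\log n$ in (11) and using (6) proves (4).

For (5), take $s=b\log A_n$. The probabilities in (11) are then summable by (S1). Since $N_n$ is nondecreasing, (S2) gives $nN_n^{-b}\le\sum_jN_j^{-b}<\infty$, and so $\log n=\mathcal O(\log N_n)$. As $p_n\le1$, the last term of (5) follows from (12). $\Box$

PROOF OF THEOREM 2. Apply Lemma 3 with $\Pi(\mathcal G)\le|H|\,|\mathcal F_n|$. $\Box$

PROOF OF THEOREM 3. Bound $U$ by (11) as before. Shatter coefficients are subadditive over unions, so $E\,\Pi(\mathcal G)\le\Gamma_n$. Lemma 3 with $t=8\sqrt{(1+b)\log\Gamma_n/(\ell p_n)}$ gives $P\{V>t\}\le2\Gamma_n^{-b}$, which is summable. $\Box$

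PROOF OF THEOREM 4. Bound $U$ by (11) as before. Lemma 4(ii) gives $\Pi(\mathcal G)\le68n^5\le n^{12}$, so (12) holds with 14 in place of 3. This proves (4). The almost complete rate follows because $m^2\ell\ge n-1$ and $p_n\le1$. $\Box$

PROOF OF PROPOSITION 1. Take $s=\nu\log m$ in (11).

Suppose first that $\mu$ has no atom. Then $\phi(0+)=0$ by (A1), and the bound on the derivative gives $\phi(r)=\mathcal O(r)$ near zero. A ball of radius $\tau_m$ that meets $S$ has measure at most $c_2\phi(2\tau_m)=\mathcal O(\tau_m)$. Hence $A_n\ge cm/\log m$ and $s=\mathcal O(\log A_n)$, as required.

Suppose next that $\mu$ has an atom. By (A1), $\phi$ is bounded away from zero, and so is the mass of each point of $S$. Thus $S$ is finite and $L$ takes finitely many values. Consequently $U\in\{0\}\cup[\gamma,1]$ for some fixed $\gamma>0$. For large $m$ we have $C\sqrt{s/(m\phi(h))}\le\gamma/2$. Outside the event in (11), it follows that $U\le2C(h^\alpha+\varepsilon_n)$. $\Box$
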